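# A Large-Update Infeasible IPM for Linear Optimization with One Factorization and $O(\sqrt n)$ Solves per Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Salahi, Terlaky and Zhang proved an $O(n^2\log\frac n\epsilon)$ iteration bound for an Infeasible Interior Point Method (IIPM) that works in a self-regular neighborhood and factorizes one Newton matrix per iteration. We keep their neighborhood and their assumption that the starting point dominates an optimal solution, and we change the right-hand side of the Newton system. The resulting deterministic method halves the barrier parameter and the residuals in every iteration, so it stops after $O(\log\frac n\epsilon)$ iterations. In exact arithmetic, an iteration costs one factorization, $O(\sqrt n)$ solves with that factorization, and $O(n^{3/2})$ further operations. Solves and vector work are thus of the same order as in a feasible short-step method, while the number of factorizations is smaller by a factor of order $\sqrt n$. More generally, one factorization and $O(\sqrt{n/\theta})$ solves give a reduction by any factor $\theta\le\frac12$. For $\frac1n\le\theta\le\frac1{10}$, this number of solves is optimal among deterministic procedures that see only the primal and dual slack directions produced by the current Newton matrix.

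**Keywords:** Linear Optimization, Infeasible Interior Point Method, Self-Regular Proximity Function, Large-Update Method, Polynomial Complexity.

## 1 Introduction

The dominant cost of an Interior Point Method (IPM) for Linear Optimization (LO) is usually the factorization of the Newton matrix. Once the factors are available, solving for another right-hand side is much cheaper. The correctors of Mehrotra [13] and Gondzio [3] exploit this in practice. This paper determines how much progress one factorization can guarantee.

We study the problem

$$(P)\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\}$$

together with its dual

$$(D)\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$. In this introduction, logarithmic factors suppress the size of the starting point and of its residuals.

Infeasible IPMs (IIPMs) do not need a feasible starting point. Their global convergence was shown by Kojima, Megiddo and Mizuno [7], and their polynomiality by Zhang [23]. Using the Self-Regular (SR) functions of Peng, Roos and Terlaky [17], Salahi, Terlaky and Zhang [20, Theorem 6.8] obtained a large-update IIPM with $O(n^2\log\frac n\epsilon)$ iterations. This was lowered to $O(n^{3/2}\log n\log\frac n\epsilon)$ in [19].

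The IIPMs of Mizuno [14] and Roos [18] need $O(n\log\frac n\epsilon)$ iterations; see [4] for an obstacle to improving the latter and [8] for recent work of the same order. The homogeneous self-dual embedding [22] needs $O(\sqrt n\log\frac n\epsilon)$. Yang [21] gives that order for an arc-search IIPM under additional assumptions. The weighted path of Lee and Sidford [9] replaces $\sqrt n$ by $\sqrt m$, up to logarithmic factors. All these methods have a new Newton matrix in each iteration.

Several techniques reuse a matrix. Karmarkar's partial updating [6] makes $O(n)$ rank-one corrections per halving of the gap, and each costs a solve if the factorization is left unchanged. Nesterov and Nemirovsky [16] combine such updates with iterative solvers. The ADMM-based IPM of [10] factorizes only once, but its bound is polynomial in $1/\epsilon$.

Under the starting assumption of [20], we prove that

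$$O\left(\log\frac n\epsilon\right)\ \text{factorizations}\qquad\text{and}\qquad O\left(\sqrt n\log\frac n\epsilon\right)\ \text{solves}$$

suffice. The factors are never updated. To our knowledge, these two bounds have not been attained together before, even from a feasible start. If every solve is counted as an iteration, the bound of [20] still improves by a factor $n^{3/2}$.

Our method differs from that of [20] in the right-hand side, which is computed by an inner loop of solves and is not the gradient of an SR function. The loop is a relaxed Peaceman–Rachford iteration [11], with coordinates advanced at different rates as in multirate integration [2]. Two further ideas have precedents. Lovett and Meka [12] use a squared norm to count the coordinates that reach a threshold. Karmarkar, O'Carroll and Sidford [5] save matrix-vector products in matrix games by storing the part of the matrix that obstructs progress. Our main estimate shows that only $O(\sqrt n)$ coordinates ever need a faster rate during one halving.

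Section 2 recalls the setting of [20], and Section 3 studies how the Newton step depends on its right-hand side. The algorithm is stated in Section 4. Section 5 contains the technical estimates and Section 6 the complexity results. Sections 7 and 8 discuss total cost and open questions. The lower bound is proved in the Appendix.

## 2 Infeasible IPMs in a Self-Regular Neighborhood

Products, quotients, inequalities and scalar functions of vectors are understood coordinatewise. The all-one vector is $e$, and $\|\cdot\|$ is the Euclidean norm. Operations are counted in exact real arithmetic, including square roots and comparisons.

The residuals of a point $(x,y,s)$ are $r_b=Ax-b$ and $r_c=A^Ty+s-c$. As in [20], we assume that an optimal solution $(x^*,y^*,s^*)$ exists and that

$$(x^0,y^0,s^0)=(\zeta e,0,\zeta e),\qquad \|(x^*,s^*)\|_\infty\le\zeta,\qquad \mu^0=\zeta^2>0.\tag{1}$$

Fix $\theta\in(0,\frac12]$. At a point with $x,s>0$ we use the Newton system

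$$\begin{bmatrix}A&0&0\\0&A^T&I\\S&0&X\end{bmatrix}\begin{bmatrix}\Delta x\\\Delta y\\\Delta s\end{bmatrix}=\begin{bmatrix}-(1-\theta)r_b\\-(1-\theta)r_c\\h\end{bmatrix},\tag{2}$$

where $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$. For any $h$, the full step multiplies both residuals by $\theta$. A *factorization* is the preprocessing of this matrix, for example a Cholesky decomposition of $AXS^{-1}A^T$. A *solve* computes the solution for one right-hand side.

For $\mu>0$ let $v=\sqrt{xs/\mu}$. The SR proximity function of [20] is $\Phi(x,s,\mu)=\frac12\|v-v^{-1}\|^2$. If $\mu_g$ and $\mu_h$ are the arithmetic and harmonic means of the products $x_is_i$, then $\Phi(x,s,\mu_g)=\frac n2(\mu_g/\mu_h-1)$. The neighborhood $\mathcal N(\tau,\beta)$ consists of the points with $x,s>0$ and

$$\Phi(x,s,\mu_g)\le\frac{(\tau-1)n}2,\qquad \|r_b\|\le\beta\frac{\mu_g}{\mu^0}\|r_b^0\|,\qquad \|r_c\|\le\beta\frac{\mu_g}{\mu^0}\|r_c^0\|.$$

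Our iterates will satisfy

$$x,s>0,\qquad xs\ge\mu e,\qquad x^Ts\le4n\mu,\tag{3}$$

and

$$(r_b,r_c)=\nu(r_b^0,r_c^0),\qquad \nu=\mu/\mu^0\le1.\tag{4}$$

Condition (3) gives $\mu\le\mu_h\le\mu_g\le4\mu$. Such points therefore lie in $\mathcal N(4,1)$, and hence in $\mathcal N(\tau,\beta)$ for all parameters $\tau\ge10$, $\beta\ge1$ admitted in [20].

The starting assumption enters only through the following standard estimate.

**Lemma 2.1** *If (1), (3) and (4) hold, then*

$$x^Ts^*+s^Tx^*\le5n\mu.\tag{5}$$

**Proof:** The point $(\tilde x,\tilde y,\tilde s)=\nu(x^0,y^0,s^0)+(1-\nu)(x^*,y^*,s^*)$ has the same residuals as $(x,y,s)$. Hence $(x-\tilde x)^T(s-\tilde s)=0$. By (1) we have $\tilde x\ge x^*$ and $\tilde s\ge s^*$. Complementarity gives $x^*+s^*\le\zeta e$, so

$$\tilde x^T\tilde s=\nu^2n\zeta^2+\nu(1-\nu)\zeta e^T(x^*+s^*)\le n\mu.$$

Consequently $x^Ts^*+s^Tx^*\le x^T\tilde s+s^T\tilde x=x^Ts+\tilde x^T\tilde s\le5n\mu$. □

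## 3 Properties of the Newton Step

Fix a point satisfying (3) and (5), and put $\delta=\theta/3$. We parametrize the last block of (2) by a vector $u\in R^n$:

$$h(u)=2\mu v(u+\delta e-v).\tag{6}$$

For the corresponding solution, define

$$p=\frac{v(x+\Delta x)}x,\qquad q=\frac{v(s+\Delta s)}s,\qquad z(u)=\frac{p-q}2.$$

The last equation of (2) says that $p+q=2(u+\delta e)$. Thus

$$p=u+\delta e+z(u),\qquad q=u+\delta e-z(u),\qquad (x+\Delta x)(s+\Delta s)=\mu pq.\tag{7}$$

One solve evaluates $z(u)$. We also write

$$G(u)=\|u\|^2-\|z(u)\|^2,\qquad \phi(\xi)=\sqrt{\xi^2+\theta}.$$

The function $\phi$ is convex.

**Proposition 3.1** *We have $z(u)=Qu+z(0)$ with a symmetric orthogonal matrix $Q$. In particular, $G$ is affine.*

**Proof:** Let $P$ be the orthogonal projector onto the null space of $A\operatorname{diag}(x/v)$, and change $u$ by $w$. The first equation of (2) shows that the change of $p$ lies in this null space. Since $v/s=x/(\mu v)$, the second shows that the change of $q$ is orthogonal to it. The two changes add up to $2w$, so they equal $2Pw$ and $2(I-P)w$. Hence $Q=2P-I$, and the quadratic terms of $G$ cancel. □

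The next lemma provides a comparison point, which is used only in the analysis.

**Lemma 3.2** *There is a vector $\hat u$ whose associated vectors $\hat p$, $\hat q$ and $\hat z=z(\hat u)$ satisfy*

$$\hat p,\hat q\ge\theta e,\qquad \hat p^T\hat q\le5\theta n,\tag{8}$$

$$\hat u\ge|\hat z|,\qquad G(\hat u)\le5\theta n,\qquad 2e^T\hat u\le\tfrac{13}2n.\tag{9}$$

**Proof:** The direction $(1-\theta)(x^*-x,y^*-y,s^*-s)$ satisfies the first two equations of (2). It is therefore the solution belonging to some $\hat u$. It leads to $\hat x=\theta x+(1-\theta)x^*$ and $\hat s=\theta s+(1-\theta)s^*$, so $\hat p,\hat q\ge\theta v\ge\theta e$. By (3) and (5),

$$\mu\,\hat p^T\hat q=\theta^2x^Ts+\theta(1-\theta)(x^Ts^*+s^Tx^*)\le5\theta n\mu.$$

This proves (8). From (7) we get $\hat u-|\hat z|=\min(\hat p,\hat q)-\delta e\ge0$ and $G(\hat u)=(\hat p-\delta e)^T(\hat q-\delta e)\le\hat p^T\hat q$. Finally,

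$$2e^T\hat u\le v^T(\hat p+\hat q)=\frac{s^T\hat x+x^T\hat s}\mu\le8\theta n+5(1-\theta)n\le\tfrac{13}2n.\qquad\square$$

We can now say which right-hand sides give a large update.

**Lemma 3.3** *Suppose that*

$$u+\delta e\ge\phi(z(u)),\qquad G(u)\le\theta n.\tag{10}$$

*Then the full step for $h(u)$ gives a point that satisfies (3) with $\theta\mu$ in place of $\mu$.*

**Proof:** By (7), the first inequality gives $p,q>0$ and $pq\ge\theta e$. The second gives

$$p^Tq=G(u)+2\delta e^T(u+\delta e)-n\delta^2\le\theta n+\delta e^T(p+q).$$

Since $Q$ is orthogonal, $(p-\hat p)^T(q-\hat q)=\|u-\hat u\|^2-\|z(u)-\hat z\|^2=0$. With (8) this yields

$$\theta e^T(p+q)\le\hat q^Tp+\hat p^Tq=p^Tq+\hat p^T\hat q\le p^Tq+5\theta n.$$

Hence $p^Tq\le\theta n+\frac13(p^Tq+5\theta n)$, that is, $p^Tq\le4\theta n$. The claim follows from the last identity in (7). □

## 4 A Large-Update Infeasible IPM

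Any solution of $u=\phi(z(u))$ satisfies (10). We run a relaxed fixed-point iteration for this equation and average its iterates.

Each index $i$ has a *buffer* $a_i$, which accumulates the error $\phi(z_i(u))-u_i$, and a *level* $\operatorname{lev}(i)\in\{0,1,2,\dots\}$. Put

$$R=\sqrt{n/\theta},\qquad \kappa_j=5\theta R\left(\tfrac78\right)^j,$$

$$B_j=\{i:\operatorname{lev}(i)=j\},\qquad I_j=\{i:\operatorname{lev}(i)\ge j\}.$$

The index $i$ is *full* if $a_i=\kappa_{\operatorname{lev}(i)}$. A full index is moved to the next level, where it is updated twice as often. The capacities $\kappa_j$ are chosen so that

$$\sum_{j\ge0}\kappa_j=40\theta R,\qquad 2^j\kappa_j^2=25\theta n\left(\tfrac{49}{32}\right)^j\ge25\theta n\left(\tfrac32\right)^j.\tag{11}$$

The following recursive procedure updates the buffers on $I_j$. It returns a weight $t$ and the entries of $u$ on $I_j$. The entries of $u$ outside $I_j$ have been set by the calling procedures and stay fixed during the call.

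> **Procedure Sweep($j$)**
>
> 1. Save $a_i^{\rm old}:=a_i$ for $i\in I_j$. Set $u_i:=2^ja_i$ for $i\in B_j$.
> 2. If $I_{j+1}=\emptyset$, set $t:=2^{-j}$. Otherwise call Sweep($j+1$), and call it a second time if the first call leaves no index of $I_{j+1}$ full. In that case let $t$ be the sum of the one or two returned weights, and set $u$ on $I_{j+1}$ to the weighted mean of the returned vectors.
> 3. Set $a_i:=a_i+t\,(\phi(z_i(u))-u_i)$ for $i\in B_j$.
> 4. Let $\lambda$ be the largest number in $(0,1]$ with $a_i^{\rm old}+\lambda(a_i-a_i^{\rm old})\le\kappa_j$ for all $i\in B_j$. Set $t:=\lambda t$, and set $a_i:=a_i^{\rm old}+\lambda(a_i-a_i^{\rm old})$ for all $i\in I_j$.
> 5. Return $t$ and $(u_i)_{i\in I_j}$.

Levels change only between calls of Sweep(0).

> **Procedure RHS**
>
> 1. Set $a:=0$, $w:=0$, $T:=0$, and $\operatorname{lev}(i):=0$ for all $i$.
> 2. **while** $T<120R$ **do**
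>    - $(t,u):=$ Sweep(0); $\ T:=T+t$; $\ w:=w+tu$;
>    - *promote* every full index $i$: set $a_i:=0$ and increase $\operatorname{lev}(i)$ by one.
> 3. Return $\bar u:=w/T$.

The outer method takes one full Newton step per factorization.

> **Algorithm LU-IIPM**
>
> **Input:** an update factor $\theta\in(0,\frac12]$; an accuracy $\epsilon>0$; the starting point (1); $\mu:=\mu^0$.
>
> **while** $\max\{x^Ts,\|(r_b,r_c)\|\}>\epsilon$ **do**
> - factorize the matrix of (2);
> - compute $\bar u$ by Procedure RHS;
> - solve (2) with $h=h(\bar u)$;
> - set $(x,y,s):=(x,y,s)+(\Delta x,\Delta y,\Delta s)$ and $\mu:=\theta\mu$.

## 5 Preliminary Technical Results

Throughout this section, the current point satisfies (3) and (5).

### 5.1 Technical Results I: The Effect of One Sweep

Define the energy $E_j(a)=\sum_{i\in I_j}2^{\operatorname{lev}(i)}a_i^2$.

**Lemma 5.1** *Suppose that Sweep($j$) starts with $a_i<\kappa_{\operatorname{lev}(i)}$ for all $i\in I_j$. On return, $0<t\le2^{-j}$ and $a_i\le\kappa_{\operatorname{lev}(i)}$ for all $i\in I_j$. If no index of $I_j$ is full, then $t=2^{-j}$. Moreover,*

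$$t\,(\phi(z_i(u))-u_i)\le a_i-a_i^{\rm old}\qquad(i\in I_j),\tag{12}$$

$$E_j(a)-E_j(a^{\rm old})\le t\sum_{i\in I_j}\left(z_i(u)^2+\theta-u_i^2\right).\tag{13}$$

**Proof:** We use downward induction on $j$. The rule in Step 2 ensures that each recursive call satisfies the hypothesis. After Step 2 we therefore have $0<t\le2^{-j}$.

*Indices in $I=I_{j+1}$.* There is nothing to prove if $I$ is empty. Otherwise, the recursive calls share the same entries of $u$ outside $I$. As a function of the remaining entries $u_I$, we have $z_I=Q_{II}u_I+f$ with a fixed vector $f$. Each function $\phi(z_i)-u_i$ is convex in $u_I$. The function $\|z_I\|^2-\|u_I\|^2$ is concave, because $\|Q_{II}\|\le1$.

Add the inequalities (12), and likewise (13), over the recursive calls, and apply Jensen's inequality. This shows that after Step 2 both inequalities hold on $I_{j+1}$, with the total weight $t$ and the weighted mean $u$.

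*Indices in $B_j$.* Step 3 gives (12) with equality. Put $\sigma=2^jt\in(0,1]$. Since $u_i=2^ja_i^{\rm old}$, we have

$$2^ja_i=(1-\sigma)u_i+\sigma\phi(z_i(u)).$$

Convexity of the square gives

$$2^ja_i^2-2^j(a_i^{\rm old})^2\le2^{-j}\sigma\left(\phi(z_i(u))^2-u_i^2\right)=t\left(z_i(u)^2+\theta-u_i^2\right).$$

Thus (12) and (13) hold on all of $I_j$ after Step 3.

*Step 4.* A positive $\lambda$ exists because $a_i^{\rm old}<\kappa_j$ on $B_j$. The step does not change $u$. It multiplies both sides of (12), and the right side of (13), by $\lambda$. By convexity of $E_j$, the new left side of (13) is at most $\lambda$ times the old one. Both inequalities are therefore preserved. The capacities are respected on $B_j$ by the choice of $\lambda$, and on $I_{j+1}$ because the new buffers are convex combinations of admissible values.

Finally, suppose that no index of $I_j$ is full on return. Then $\lambda=1$. If $I_{j+1}\ne\emptyset$, two recursive calls were made and neither left a full index, so each had weight $2^{-j-1}$. In either case $t=2^{-j}$. □

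### 5.2 Technical Results II: Bounding the Number of Promotions

A *pass* is one execution of the loop body of Procedure RHS. The promotions ensure that Lemma 5.1 applies in every pass.

**Lemma 5.2** *After every pass, the vector $\bar u=w/T$ satisfies*

$$\phi(z(\bar u))-\bar u\le\frac{40\theta R}T\,e,\tag{14}$$

$$25\theta n\sum_{j\ge1}\left(\tfrac32\right)^{j-1}|I_j|\le T\,(\theta n-G(\bar u)).\tag{15}$$

**Proof:** Add (12), with $j=0$, over all passes so far. For the index $i$, the right sides add up to its present buffer plus the amounts removed at its promotions. This is at most $\sum_j\kappa_j=40\theta R$. Jensen's inequality gives (14).

Next add (13) over the passes. Since $G$ is affine, the right sides add up to $T(\theta n-G(\bar u))$. The left sides add up to the present energy, which is nonnegative, plus the energy removed by promotions. Exactly $|I_j|$ indices have been promoted from level $j-1$ to level $j$, and each such promotion removed $2^{j-1}\kappa_{j-1}^2$. Now (15) follows from (11). □

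Comparing $\bar u$ with the point of Lemma 3.2 gives our main estimate.

**Lemma 5.3** *After every pass,*

$$\sum_{j\ge1}\left(\tfrac32\right)^{j-1}|I_j|\le40R.\tag{16}$$

**Proof:** Write $\bar z=z(\bar u)$. Expanding $\|\bar u-\hat u\|^2=\|\bar z-\hat z\|^2$ gives

$$G(\bar u)+G(\hat u)=2(\hat u^T\bar u-\hat z^T\bar z).$$

By (14), $\bar u\ge|\bar z|-(40\theta R/T)e$. Using (9), we obtain

$$G(\bar u)+5\theta n\ge-\frac{40\theta R}T\cdot2e^T\hat u\ge-\frac{260\,\theta nR}T.$$

Each pass has weight at most one, so $T\le120R+1$. Since $R\ge1$,

$$T(\theta n-G(\bar u))\le\theta n(6T+260R)\le\theta n(980R+6)\le1000\,\theta nR.$$

Substituting this into (15) proves the lemma. □

### 5.3 Technical Results III: Bounding the Work

**Lemma 5.4** *Procedure RHS stops after at most $160R+1$ passes. It can be carried out with at most $360R+2$ solves, $O(R^3)$ further operations, and storage for $O(R^2)$ further numbers.*

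**Proof:** By Lemma 5.1, every pass has weight one or promotes an index. There are at most $120R+1$ passes of the first kind. The total number of promotions is $\sum_{j\ge1}|I_j|$, which is at most $40R$ by (16). This bounds the number of passes.

We store the principal submatrix $Q_{I_1I_1}$. When an index enters $I_1$, one solve with zero residual blocks gives its column of $Q$, and symmetry gives its row. This takes at most $40R$ solves and $O(R^2)$ storage.

Each call of Sweep($j$) with $j\ge1$ is handed the vector $f^j$ for which

$$z_{I_j}(u)=Q_{I_jI_j}u_{I_j}+f^j.$$

Sweep(0) obtains $f^1$ by one solve, in which the entries of $u$ on $I_1$ are set to zero. It uses one more solve in Step 3, and $O(n)$ other operations.

For $j\ge1$, the vector $f^{j+1}$ is the restriction of $f^j$ to $I_{j+1}$ plus $Q_{I_{j+1}B_j}u_{B_j}$. Both this vector and the values $z_i(u)$ in Step 3 are computed from the stored submatrix. Apart from its recursive calls, Sweep($j$) therefore needs no solve and $O(|I_j|^2)$ operations. It is called at most $2^j$ times per pass, and only if $I_j\ne\emptyset$. Since $2\le(3/2)^2$, inequality (16) gives

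$$\sum_{j\ge1}2^j|I_j|^2\le2\Big(\sum_{j\ge1}\left(\tfrac32\right)^{j-1}|I_j|\Big)^2\le3200R^2.$$

A pass thus costs at most two solves and $O(n+R^2)=O(R^2)$ operations. The number of solves is at most $2(160R+1)+40R$. The recursion itself stores $O(\sum_{j\ge0}|I_j|)=O(n+R)$ numbers. □

## 6 Complexity Analysis

We first summarize one iteration.

**Theorem 6.1** *Let $0<\theta\le\frac12$, and let the current point satisfy (3) and (5). One iteration of Algorithm LU-IIPM multiplies the residuals by $\theta$ and gives a point that satisfies (3) with $\theta\mu$ in place of $\mu$. It uses one factorization, at most $360\sqrt{n/\theta}+3$ solves, and $O((n/\theta)^{3/2})$ further operations.*

**Proof:** Procedure RHS ends with $T\ge120R$, so $40\theta R/T\le\delta$. Thus (14) gives the first condition in (10). The left side of (15) is nonnegative, which gives the second. Apply Lemma 3.3, and add the final solve to the count of Lemma 5.4. □

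The number of solves in Theorem 6.1 has the right order in both $n$ and $\theta$. To see this, consider problems with $b=Ae$ and $c=e$, at the point $(x,y,s)=(e,0,e)$ with $\mu=1$. This point is feasible, so $x^Ts^*+s^Tx^*=n$, and (3) and (5) hold.

**Theorem 6.2** *Let $0<\theta\le\frac1{10}$, and let $k$ be a positive integer with*

$$k\le\min\left\{\frac n{12},\ \frac1{44}\sqrt{\frac n\theta}\right\}.$$

*Suppose that a deterministic procedure chooses right-hand sides $h^1,\dots,h^k$ for (2) at the point $(e,0,e)$. Suppose also that each choice depends only on $n$, $\theta$ and the directions $\Delta x,\Delta s$ obtained earlier. Then there is a matrix $A$, with $b=Ae$ and $c=e$, for which the step belonging to $h^k$ violates at least one of*

$$e+\Delta x\ge0,\qquad e+\Delta s\ge0,\qquad (e+\Delta x)^T(e+\Delta s)\le4\theta n.$$

**Proof:** The proof is given in the Appendix. □

Procedure RHS, followed by the final solve, is of this type. Within this class, the worst-case number of solves for one update is therefore $\Theta(\sqrt{n/\theta})$ when $\frac1n\le\theta\le\frac1{10}$.

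We now state the main result.

**Theorem 6.3** *Assume (1). Let $0<\theta\le\frac12$ and $0<\epsilon<M$, where $M=\max\{4n\zeta^2,\|(r_b^0,r_c^0)\|\}$. All iterates of Algorithm LU-IIPM lie in $\mathcal N(4,1)$. The algorithm reaches a point with $x^Ts\le\epsilon$ and $\|(r_b,r_c)\|\le\epsilon$ within*

$$\left\lceil\frac{\log(M/\epsilon)}{\log(1/\theta)}\right\rceil$$

*iterations, each with the cost stated in Theorem 6.1. In particular, for $\theta=\frac12$ and $L=\lceil\log_2(M/\epsilon)\rceil$, it uses at most $L$ factorizations, $O(\sqrt n\,L)$ solves, and $O(n^{3/2}L)$ further operations.*

**Proof:** The starting point satisfies (3) and (4). If an iterate satisfies these conditions, Lemma 2.1 gives (5), and Theorem 6.1 shows that the next iterate satisfies them too. As noted in Section 2, all iterates then lie in $\mathcal N(4,1)$. After $k$ iterations,

$$x^Ts\le4n\zeta^2\theta^k,\qquad \|(r_b,r_c)\|=\theta^k\|(r_b^0,r_c^0)\|.$$

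Both quantities are at most $\epsilon$ once $\theta^kM\le\epsilon$. □

Taking $\theta=(\epsilon/M)^{1/k}$ allows the number of factorizations to be prescribed.

**Corollary 6.4** *Assume (1), and let $k$ be an integer with $1\le k\le\log_2(M/\epsilon)$. The accuracy of Theorem 6.3 can be reached with at most $k$ factorizations and $O\big(k\sqrt n\,(M/\epsilon)^{1/(2k)}\big)$ solves.*

## 7 Remarks on Implementation

The algorithm uses the linear solver as a black box. Suppose that a factorization costs $\mathcal F$ operations, and that a solve, including products with $A$ and $A^T$, costs $\mathcal S\ge n$. For $\theta=\frac12$, Theorem 6.3 gives

$$O\big((\mathcal F+\sqrt n\,\mathcal S)L\big)$$

operations, with $O(n)$ storage beyond the data and the factors. The corresponding bound for a short-step method that refactorizes at every step is $O(\sqrt n(\mathcal F+\mathcal S)L)$.

For example, if $\mathcal F=O(n^2)$ and $\mathcal S=O(n^{4/3})$, as with nested dissection on three-dimensional grids, these bounds are $O(n^2L)$ and $O(n^{5/2}L)$. We claim no improvement over methods that maintain an inverse by specialized data structures, such as [1] for dense matrices.

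We have not run numerical experiments or analyzed rounding errors, and the constants are not optimized. By Lemma 3.3, an implementation may leave Procedure RHS as soon as the running average satisfies (10).

## 8 Conclusions

Under the starting assumption of [20], and within the same SR neighborhood, the iteration bound $O(n^2\log\frac n\epsilon)$ can be replaced by $O(\log\frac n\epsilon)$. Each iteration still has one factorization, but now uses $O(\sqrt n)$ solves. Theorem 6.2 shows that the trade-off between the update factor and the number of solves is tight for deterministic procedures working with the directions of one Newton matrix.

That theorem does not cover randomized procedures, or methods that inspect $A$ or its factors directly. We also leave open whether $\sqrt n$ can be replaced by $\sqrt m$ while keeping one factorization per update.

## 9 Appendix

**Proof of Theorem 6.2.** At the given point, system (2) splits $h$ into its component $\Delta x$ in $\ker A$ and its component $\Delta s$ in $(\ker A)^\perp$. We construct the answers first and choose $A$ afterwards, following the resisting oracle technique of [15].

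Let $\gamma=5\theta n\le n/2$ and $\rho=(n-\gamma)/(12k)$. The bound on $k$ gives

$$3\rho^2\ge\frac{3n^2}{576k^2}\ge\frac{3\cdot44^2}{576}\,\theta n\ge2\gamma.\tag{17}$$

Fix disjoint index sets $J$ and $K$, each of size $6k$.

*The invariant.* After $i$ answers we maintain orthogonal subspaces $U,V$ with $\dim(U+V)\le3i$. We also maintain a vector $x'$ supported on $J$ and a vector $s'$ supported on $K$. With $f=x'-e$ and $g=s'-e$, we require:

(a) $f\perp V$, $g\perp U$, and $f^Tg=\gamma$;

(b) the vectors $x'_J-\rho e$ and $s'_K-\rho e$ lie in $[-\rho,\rho]^{6k}$, and each has squared norm $2\gamma i$.

Initially take $U=V=\{0\}$, $x'_J=\rho e$ and $s'_K=\rho e$. Then $f^Tg=n-12k\rho=\gamma$.

*Updating $x'$ and $s'$.* Let $i<k$, and let $h$ be the next right-hand side. Consider the vectors $\xi$ supported on $J$ and orthogonal to $U$, $V$, $f$, $g$ and $h$. These are at most $3k$ linear conditions on $\xi_J$. Since $g_J=-e$ and $f_J=x'_J-e$, every such $\xi_J$ is orthogonal to $d=x'_J-\rho e$.

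The points $d+\xi_J$ that lie in $[-\rho,\rho]^{6k}$ form a nonempty polytope. At a vertex, at least $3k$ coordinates equal $\pm\rho$. By (17), the corresponding $\xi$ satisfies

$$\|\xi\|^2=\|d+\xi_J\|^2-\|d\|^2\ge3k\rho^2-2\gamma(k-1)\ge2\gamma.$$

Scale $\xi$ down until $\|\xi\|^2=2\gamma$. The point $d+\xi_J$ stays in the cube. Construct $\eta$ on $K$ in the same way. Then $x'+\xi$ and $s'+\eta$ satisfy (b) for $i+1$.

*Updating the subspaces.* Let $f_0$ and $g_0$ be the projections of $f$ and $g$ onto $(U+V)^\perp$. By (a), we have $f-f_0\in U$, $g-g_0\in V$ and $f_0^Tg_0=\gamma$. Put

$$u_1=f_0+\frac{\xi-\eta}2,\qquad v_1=g_0-\frac{\xi-\eta}2,\qquad \omega=\frac{\xi+\eta}2.$$

All three vectors are orthogonal to $U+V$. Moreover,

$$u_1^Tv_1=\gamma-\tfrac14\|\xi-\eta\|^2=0,\qquad \|\omega\|^2=\gamma,$$

and $\omega$ is orthogonal to $u_1$, $v_1$ and $h$. Let $u_2$ be the component of $h$ orthogonal to $U+V+\operatorname{span}\{u_1,v_1\}$, and set

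$$U^+=U+\operatorname{span}\{u_1,u_2\},\qquad V^+=V+\operatorname{span}\{v_1\}.$$

These subspaces are orthogonal to each other and to $\omega$, and $h\in U^++V^+$. We answer with the components of $h$ in $U^+$ and $V^+$. Since $f+\xi\in\omega+U^+$ and $g+\eta\in\omega+V^+$, property (a) is preserved.

*The final problem.* After $k$ answers, choose a matrix $A$ of full row rank with $\ker A=U$. All answers are correct for this matrix, so the procedure makes the same choices when it is run on $A$.

The last answer has $\Delta x\in U$ and $\Delta s\in V$. For $x^+=e+\Delta x$ and $s^+=e+\Delta s$, property (a) gives

$$(x^+-x')^T(s^+-s')=(\Delta x-f)^T(\Delta s-g)=\gamma.$$

By (b), the vectors $x'$ and $s'$ are nonnegative, and their supports are disjoint. If $x^+,s^+\ge0$, it follows that

$$(x^+)^Ts^+=\gamma+(x^+)^Ts'+(x')^Ts^+\ge5\theta n>4\theta n.\qquad\square$$
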